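\documentclass{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{question}[theorem]{Question}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epscl}{\varepsilon^{\mathrm{cl}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

\title{Almost-iid approximation without symmetry:\\ defects versus discarded systems}
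\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mazzola, Sutter, and Renner showed that almost-iid states with sublinearly many defects have the entropy rate of iid states. We ask how far this class of states can be enlarged. In finite dimension, a source has asymptotically the average marginal and the entropy rate of $\sigma^{\otimes n}$ if and only if, after $o(n)$ systems are discarded, it approaches an almost-iid state with $o(n)$ defects, where permutation invariance is not required. At relative entropy $\Delta$ from $\sigma^{\otimes n}$, discarding $k$ systems and allowing $r$ defects gives infidelity at most $n\Delta/(kr)$.

Our main result is a lower bound. Let $\sigma$ be mixed with smallest nonzero eigenvalue $q$, and let $\Delta\geq 1$, $k,r=o(n)$, and $kr=\omega(n\log n)$. Then the worst-case infidelity over classical sources is $(1+o(1))\min\{1,c\,n\Delta/(kr)\}$ with $c=q/\ln\frac{1}{1-q}$. In this regime the general bound is therefore tight within a factor $2\ln 2$, and its constant cannot be lowered uniformly in $\sigma$. For maximally mixed $\sigma$, quantum sources require a strictly larger constant than classical ones.
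\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

A theorem about a model of imperfect sources is useful only for the sources that the model describes. For the almost-iid model, the standard guarantee comes from symmetry. Let $\rho$ be a permutation-invariant state of $n$ systems of dimension $d$. Renner's exponential de Finetti theorem~\cite{Renner07} provides a probability measure $\nu$ and states $\omega_\sigma$, almost-iid in $\sigma$ with $r$ defects, such that
\begin{align}\label{eq:dF}
\Big\lVert \tr_k[\rho]-\int\omega_\sigma\,\nu(\mathrm{d}\sigma)\Big\rVert_1\leq 3k^{d^2}\exp\Big(-\frac{k(r+1)}{n}\Big)\,,
\end{align}
where $\tr_k$ discards $k$ systems. Ye, Bergh, and Datta~\cite{YBD26} strengthened this to an operator inequality. Mazzola and Renner~\cite{MR26} showed that a single $\sigma$ suffices if the symmetric source also passes a tomographic test.

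Mazzola, Sutter, and Renner~\cite{MSR26a} developed the information theory of almost-iid states. They proved that for $r=o(n)$ the marginals of such a state $\rho$ converge to $\sigma$ and that its conditional entropy rates are those of $\sigma^{\otimes n}$. In particular,
\begin{align}\label{eq:MSR}
\frac1n\sum_{i=1}^n\rho_i\to\sigma\qquad\text{and}\qquad\frac1n H(\rho)\to H(\sigma)\,,
\end{align}
where $\rho_i$ is the marginal on the $i$-th system and $H$ is the von Neumann entropy. Girardi, De Palma, and Lami~\cite{GDL26} then showed that~\eqref{eq:MSR} holds on a strictly larger class, the sources at quantum Wasserstein distance $o(n)$ from $\sigma^{\otimes n}$. Further robustness results have since been proved for that class~\cite{GLHL26}. It is therefore natural to ask how far a source satisfying~\eqref{eq:MSR} can be from the almost-iid states.

To make this quantitative, we replace the symmetry assumption in~\eqref{eq:dF} by a bound on the relative entropy, $D(\rho\|\sigma^{\otimes n})\leq\Delta$. If the average marginal of $\rho$ is $\sigma$, this says that $H(\rho)\geq nH(\sigma)-\Delta$. We may discard any $k$ systems, chosen with full knowledge of $\rho$, and approximate the rest by an almost-iid state with $r$ defects, which need not be permutation-invariant. Let $\eps$ be the resulting infidelity for the worst $\rho$, and let $\epscl$ be the same quantity for the worst classical $\rho$. A short argument (Proposition~\ref{prop:upper}) gives
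\begin{align}\label{eq:intro_upper}
\eps\leq\frac{n\Delta}{kr}\,.
\end{align}
It yields a converse to the entropy theorem of~\cite{MSR26a}: up to $o(n)$ discarded systems and a vanishing error, the almost-iid sources are the only ones that satisfy~\eqref{eq:MSR}. This is Theorem~\ref{thm:converse}.

Both~\eqref{eq:dF} and~\eqref{eq:intro_upper} are governed by $kr/n$, but the first decays exponentially in this quantity and the second only as its inverse. Our main result shows that the slow decay is real. Let $\sigma$ be any mixed state and $q$ its smallest nonzero eigenvalue. For $\Delta\geq1$, $k,r=o(n)$, and $kr=\omega(n\log n)$, we prove that
\begin{align}\label{eq:intro_main}
\epscl=(1+o(1))\min\Big\{1,\;c(q)\,\frac{n\Delta}{kr}\Big\}\,,\qquad\text{where}\quad c(q):=\frac{q}{\ln\frac1{1-q}}\,.
\end{align}
The precise statement is Theorem~\ref{thm:main}. Since $c(q)\geq 1/(2\ln2)$, it determines $\eps$ in this regime within a factor $2\ln 2$. Since $c(q)\to1$ as $q\to0$, the constant in~\eqref{eq:intro_upper} is the best one that holds for all $\sigma$, already for qubits.

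For illustration, take $k=n^{3/4}$ and $r=\sqrt n$ as in~\cite{MSR26a}. The error in~\eqref{eq:dF} is then $\exp(-\Omega(n^{1/4}))$. Without symmetry, one nat of relative entropy can force an infidelity of order $n^{-1/4}$, and $2n^{1/4}$ nats can force it to tend to one.

Two further results concern maximally mixed $\sigma$. In the regime of~\eqref{eq:intro_main}, quantum sources require a strictly larger constant than classical ones: for a qubit it is at least $0.869$, while the classical constant is $0.721\ldots$. We do not determine the exact quantum constant for a fixed $\sigma$. For linear $k$ and $r$ and certain values of $\Delta/k$, the number of defects below which the approximation fails completely is asymptotically $(n-k)(1-e^{-\Delta/k})$; see Theorem~\ref{thm:linear}.

The upper bound uses a chain-rule argument of the kind found in de Finetti theorems without symmetry~\cite{BH13} and in bounds on the predictability of high-entropy strings~\cite{MW19}. The sources for the lower bound are mixtures over a random codebook, as in Wyner's soft covering~\cite{Wyner75}, and one of them resembles Talagrand's random monotone formulas~\cite{Talagrand96}. The step specific to almost-iid states is to show that, if the codeword can be decoded, then \emph{every} purification has many defects.

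%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Almost-iid approximations}\label{sec:approx}

In this section, we define the approximation problem and prove the upper bound. Hilbert spaces are finite-dimensional and logarithms are natural. The fidelity is $F(\rho,\omega):=\norm{\sqrt\rho\sqrt\omega}_1^2$. For a state $\rho$ on $A_1\cdots A_n$ and $S\subseteq[n]:=\{1,\dots,n\}$, we write $\rho_S$ for the marginal on $A^S$ and $S^c:=[n]\setminus S$.

Fix a state $\sigma$ on $\cH=\cH_A$. Given a purification $\ket\theta_{AE}$ of $\sigma$, let $\theta_i$ be the projector $\proj\theta$ acting on $A_iE_i$, and let $\theta_R:=\prod_{i\in R}\theta_i$. The number of defects on $S$ is the observable
\begin{align*}
N:=\sum_{i\in S}(\id-\theta_i)\,.
\end{align*}
Its spectral projector $\{N\leq r\}$ projects onto the span of all vectors that equal $\ket\theta$ on all but at most $r$ sites.

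\begin{definition}[Almost-iid states~\cite{MSR26a}]\label{def:aiid}
A state $\omega$ on $A^S$ is \emph{almost-iid in $\sigma$ with $r$ defects} if, for some purification $\ket\theta$ of $\sigma$, it has an extension to $A^SE^S$ supported on $\{N\leq r\}$. For an operator $\rho\geq0$ on $A^S$, let $\Phi_r(\rho)$ be the supremum of $F(\rho,\omega)$ over all such $\omega$.
\end{definition}

These states are called generalized almost-iid states in~\cite{MSR26a}, whose main definition also asks the extension to be permutation-invariant. Our lower bounds apply in particular to that smaller class.

\begin{lemma}\label{lem:basic}
\begin{enumerate}[(a)]
\item For a state $\rho$ on $A^S$ we have $\Phi_r(\rho)=\sup\bra\Psi\{N\leq r\}\ket\Psi$. The supremum is over all purifications $\ket\theta_{AE}$ of $\sigma$ and $\ket\Psi_{A^SE^SC}$ of $\rho$, with $C$ arbitrary.
\item $\Phi_r$ is positively homogeneous and monotone in the operator order. It satisfies $\Phi_r(\rho)\leq\tr[\rho]$, and $\sqrt{\Phi_r}$ is subadditive.
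\end{enumerate}
\end{lemma}
\begin{proof}
(a) If $\{N\leq r\}\ket\Psi$ is nonzero, its normalization purifies an almost-iid state and has squared overlap $\bra\Psi\{N\leq r\}\ket\Psi$ with $\ket\Psi$. Conversely, an almost-iid state $\omega$ has a purification $\ket\Omega$ in the range of $\{N\leq r\}$, with $C$ as large as we like. Uhlmann's theorem gives a purification $\ket\Psi$ of $\rho$ with $F(\rho,\omega)=|\langle\Psi|\Omega\rangle|^2\leq\bra\Psi\{N\leq r\}\ket\Psi$.

(b) We have $\sqrt{F(\rho,\omega)}=\tr\sqrt{\sqrt\omega\rho\sqrt\omega}$, and $X\mapsto\tr\sqrt X$ is monotone and subadditive on positive operators. The trace bound follows from homogeneity.
\end{proof}

Even a constant relative entropy can make it necessary to discard systems.

\begin{example}
Let $\sigma=\id/2$ and let $\rho$ be uniform on the $n$-bit strings of even parity, so that $D(\rho\|\sigma^{\otimes n})=\ln2$. Suppose that $2r<n$. Any two of the vectors spanning the range of $\{N\leq r\}$ then equal $\ket\theta$ on a common site, and $\bra\theta Z\ket\theta=0$ for the Pauli matrix $Z$. Hence $Z^{\otimes n}$ has expectation zero in every almost-iid state with $r$ defects. Such a state has even parity with probability $1/2$, so $\Phi_r(\rho)\leq1/2$. After one system is discarded, $\rho$ is exactly iid.
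\end{example}

We fix an eigenbasis of $\sigma$ and call a state on $\cH^{\otimes n}$ \emph{classical} if it is diagonal in the corresponding product basis.

\begin{definition}[Worst-case infidelity]
For integers $0\leq k<n$ and $r\geq 0$, and for $\Delta\geq0$, let
\begin{align*}
\eps(n,k,r,\Delta):=\sup_{\rho\,:\,D(\rho\|\sigma^{\otimes n})\leq\Delta}\ \min_{K\subseteq[n],\,|K|\leq k}\big(1-\Phi_r(\rho_{K^c})\big)\,.
\end{align*}
We write $\epscl(n,k,r,\Delta)$ if the supremum is restricted to classical $\rho$. In both cases the approximating state may be quantum.
\end{definition}

If $\sigma$ is pure, finite relative entropy forces $\rho=\sigma^{\otimes n}$. If $\sigma$ is mixed, its smallest nonzero eigenvalue $q$ lies in $(0,\frac12]$. The function $c$ from~\eqref{eq:intro_main} is strictly decreasing on $(0,1)$, with $c(0^+)=1$ and $c(\frac12)=1/(2\ln2)$. It enters through the following inequality, which is proved in Appendix~\ref{app:classical}.

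\begin{lemma}\label{lem:classical}
Let $\tau$ and $\sigma$ be distributions on a finite set, and let $q\leq\frac12$ be the smallest nonzero value of $\sigma$. Then $1-F(\tau,\sigma)\leq c(q)\,D(\tau\|\sigma)$.
\end{lemma}

The \emph{canonical purification} of a state $\rho$ is $\ket{\sqrt\rho}:=\sum_x\sqrt\rho\,\ket x\otimes\ket x$, where $x$ runs over the product basis. It satisfies $\langle\sqrt\rho|\sqrt\tau\rangle=\tr[\sqrt\rho\sqrt\tau]$.

\begin{proposition}[Upper bound]\label{prop:upper}
Let $D(\rho\|\sigma^{\otimes n})\leq\Delta$ and $0\leq k<n$. There is a set $S\subseteq[n]$ of size $n-k$ such that, for $\ket\theta=\ket{\sqrt\sigma}$ and $\ket\Psi=\ket{\sqrt{\rho_S}}$,
\begin{align}\label{eq:persite}
\bra\Psi(\id-\theta_i)\ket\Psi\leq1-e^{-\Delta/(k+1)}\qquad\text{for all }i\in S\,.
\end{align}
Consequently,
\begin{align}\label{eq:upper}
\eps(n,k,r,\Delta)\leq\frac{(n-k)\big(1-e^{-\Delta/(k+1)}\big)}{r+1}\leq\frac{n\Delta}{(k+1)(r+1)}\,.
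\end{align}
If $\sigma$ is mixed with smallest nonzero eigenvalue $q$, then also
\begin{align}\label{eq:upper_cl}
\epscl(n,k,r,\Delta)\leq c(q)\,\frac{n\Delta}{(k+1)(r+1)}\,.
\end{align}
\end{proposition}
\begin{proof}
For $i\in S\subseteq[n]$ define
\begin{align*}
D_i(S):=D\big(\rho_S\,\|\,\sigma_{A_i}\otimes\rho_{S\setminus i}\big)=D\big(\rho_S\|\sigma^{\otimes S}\big)-D\big(\rho_{S\setminus i}\|\sigma^{\otimes S\setminus i}\big)\,.
\end{align*}
Start with $S=[n]$ and remove a site $i$ as long as there is one with $D_i(S)>\Delta/(k+1)$. Each removal lowers the nonnegative quantity $D(\rho_S\|\sigma^{\otimes S})$ by more than $\Delta/(k+1)$, so there are at most $k$ removals. Then remove arbitrary sites until $|S|=n-k$. By data processing, we still have $D_i(S)\leq\Delta/(k+1)$ for all $i\in S$.

The unit vector $\ket{\sqrt\sigma}_{A_iE_i}\otimes\ket{\sqrt{\rho_{S\setminus i}}}$ lies in the range of $\theta_i$. Hence
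\begin{align*}
\bra\Psi\theta_i\ket\Psi\geq\Big(\tr\big[\sqrt{\rho_S}\,(\sqrt\sigma\otimes\sqrt{\rho_{S\setminus i}})\big]\Big)^2\geq e^{-D_i(S)}\,,
\end{align*}
because the Petz--R\'enyi divergence of order $\frac12$ is at most the relative entropy~\cite{Tomamichel16}. This proves~\eqref{eq:persite}. Lemma~\ref{lem:basic}(a) and Markov's inequality give $1-\Phi_r(\rho_S)\leq\bra\Psi N\ket\Psi/(r+1)$, and~\eqref{eq:upper} follows.

If $\rho$ is classical, let $\tau_y$ be the distribution of the $i$-th letter given the string $y$ on $S\setminus i$. Lemma~\ref{lem:classical} gives
\begin{align*}
\bra\Psi(\id-\theta_i)\ket\Psi=\E_y\big[1-F(\tau_y,\sigma)\big]\leq c(q)\,\E_y\big[D(\tau_y\|\sigma)\big]=c(q)\,D_i(S)\,,
\end{align*}
which yields~\eqref{eq:upper_cl} in the same way.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Defects vs.~discarded systems}\label{sec:lower}

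In this section, we construct sources that attain the bounds of Proposition~\ref{prop:upper}. The state $\sigma$ is fixed, while $k$, $r$, and $\Delta$ may depend on $n$.

\begin{theorem}[Sublinear regime]\label{thm:main}
Let $\sigma$ be a mixed state with smallest nonzero eigenvalue $q$. Let $k,r=o(n)$ with $kr=\omega(n\log n)$, and let $\Delta\geq1$. Then
\begin{align}\label{eq:main_cl}
\epscl(n,k,r,\Delta)=(1+o(1))\min\Big\{1,\;c(q)\,\frac{n\Delta}{kr}\Big\}\,.
\end{align}
If $\sigma=\id/d$, so that $q=1/d$, then moreover
\begin{align}\label{eq:main_q}
\eps(n,k,r,\Delta)\geq(1-o(1))\min\Big\{1,\;c(1/d^2)\,\frac{n\Delta}{kr}\Big\}\,.
\end{align}
\end{theorem}

When $k$ and $r$ are proportional to $n$, the factor $1-e^{-\Delta/(k+1)}$ in~\eqref{eq:upper} is also attained.

\begin{theorem}[Linear regime]\label{thm:linear}
Let $\sigma=\id/d$, let $m\in\{1,\dots,d-1\}$, and let $\kappa,x\in(0,1)$. Set $k=\lfloor\kappa n\rfloor$, $r=\lfloor x(n-k)\rfloor$, and $\Delta=k\ln(d/m)$. Then
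\begin{align*}
\lim_{n\to\infty}\epscl(n,k,r,\Delta)=1\quad\text{if }x<1-\frac md\,,\qquad
\limsup_{n\to\infty}\eps(n,k,r,\Delta)<1\quad\text{if }x>1-\frac md\,.
\end{align*}
\end{theorem}

A lower bound has to defeat every choice of discarded systems and every purification. The idea is to impose a hidden pattern of $b$ local constraints, each of which the iid state satisfies with probability $p$. Suppose for the moment that each constraint acts on one site. A single fixed pattern forces about $(1-p)b$ defects and costs relative entropy $b\ln\frac1p$. Averaging over many patterns lowers this cost, and the defects persist as long as the pattern can be identified from the remaining systems.

Discarding $k$ systems destroys only about $bk/n$ constraints of a typical pattern. We can therefore average until the relative entropy has dropped to about $\frac{bk}{n}\ln\frac1p$. The number of defects per unit of relative entropy is then $c(1-p)\,n/k$.

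We set up this construction in Section~\ref{sec:planted}, analyze it in Section~\ref{sec:pf_planted}, and deduce the theorems in Section~\ref{sec:pf_main}.

\subsection{Planted sources}\label{sec:planted}

Let $\ell\in\{1,2\}$ and $\ell b\leq n$. A \emph{pattern} $u$ consists of $b$ disjoint \emph{blocks} of $\ell$ sites each, together with a projector on the $A$-systems of each block. For $R\subseteq[n]$, let $h_u(R)$ be the number of blocks that meet $R$. Let $\Pi_u^R$ be the product of the projectors of the blocks that do not meet $R$.

\begin{definition}[Planting]\label{def:planting}
A \emph{planting} with parameters $\ell$, $b$, and $p,p',\gamma\in(0,1)$ is a random pattern $u$ with finitely many values, together with states $\tau_u$ on $\cH^{\otimes n}$. Writing $\mu:=\E[\tau_u]$, we require the following.
\begin{enumerate}[(i)]
\item The union of the blocks is a uniformly random subset of $[n]$ of size $\ell b$.
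\item Each block projector $\Pi$ satisfies $\tr_{A_i}[\sigma_{A_i}\Pi]=p\,\id$ for every site $i$ of its block.
\item $\tau_u$ commutes with $\sigma^{\otimes n}$ and is supported on $\Pi_u^\emptyset$.
\item $\gamma\tau_u\leq(n+1)\sigma^{\otimes n}$ and $\mu\leq(n+1)\sigma^{\otimes n}$.
\item $\tr[\mu\,\Pi_u^R]\leq\gamma\,(p')^{-h_u(R)}$ for all $u$ and $R$.
\end{enumerate}
\end{definition}

\begin{example}\label{ex:plantings}
We use three plantings.
\begin{enumerate}[(a)]
\item \emph{A forbidden letter.} Let $\sigma$ be mixed, let $\ket0$ be a basis vector with eigenvalue $q$, and let $b=o(n)$. Take $b$ uniformly random sites with the projector $\id-\proj0$ on each, so that $\ell=1$ and $p=1-q$.

Let $\mu$ be $\sigma^{\otimes n}$ conditioned on the string having exactly $w:=\lfloor(n+1)q\rfloor$ zeros. Since $w$ is a mode of the binomial distribution, $\mu\leq(n+1)\sigma^{\otimes n}$. Set
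\begin{align*}
\gamma:=\binom{n-b}{w}\Big/\binom nw=\binom{n-w}{b}\Big/\binom nb\qquad\text{and}\qquad\tau_u:=\frac{\Pi_u^\emptyset\,\mu}{\gamma}\,.
\end{align*}
The first expression for $\gamma$ shows that $\tau_u$ is normalized, and the second shows that $\E[\tau_u]=\mu$. Under $\mu$, a given set of $j\leq b$ sites contains no zero with probability $\prod_{i=0}^{j-1}(1-\frac w{n-i})$. Hence, for large $n$, (v) holds with $p'=1-\frac{w}{n-b}$, which tends to $p$.

\item \emph{A forbidden Bell state.} Let $\sigma=\id/d$ and $\ell=2$. Take $b$ uniformly random disjoint pairs. On each pair place $\id-\proj\varphi$, with $\ket\varphi$ drawn independently and uniformly from an orthonormal basis of maximally entangled vectors. Here $p=1-1/d^2$.

\item \emph{A restricted alphabet.} Let $\sigma=\id/d$, $\ell=1$, and $b=n$. On each site place the projector onto an independent, uniformly random set of $m$ basis vectors. Here $p=m/d$.
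\end{enumerate}
In (b) and (c) we set $p':=p$, $\gamma:=p^b$, and $\tau_u:=\Pi_u^\emptyset\sigma^{\otimes n}/\gamma$. Each block projector has mean $p\,\id$, so $\mu=\sigma^{\otimes n}$ and (v) holds with equality. In (a) and (c) the states $\tau_u$ are classical.
\end{example}

The sources that we obtain from a planting satisfy an operator inequality, which is stronger than a bound on the relative entropy.

\begin{proposition}[Planted sources]\label{prop:planted}
Fix $\ell$, $p$, and $\delta\in(0,1)$. For each large $n$ let a planting be given, with $p'\to p$. Let $k$ satisfy
\begin{align*}
\frac{\ell k}{n}\to\kappa\in[0,1)\qquad\text{and}\qquad L:=\frac{\ell bk}{n}=\omega(\log n)\,.
\end{align*}
Then there is a constant $a>0$ such that, for all large $n$, there is a state $\rho^*$ with
\begin{align}\label{eq:domination}
\rho^*\leq e^{\Delta^*}\sigma^{\otimes n}\,,\qquad\Delta^*:=(1+\delta)\,L\ln\frac1p\,,
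\end{align}
and
\begin{align}\label{eq:far}
\Phi_r(\rho^*_{K^c})\leq e^{-aL}\qquad\text{for all }|K|\leq k\text{ and all }r\leq(1-\delta)(1-\kappa)(1-p)\,\ell b\,.
\end{align}
If the states $\tau_u$ are classical, then so is $\rho^*$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:planted}}\label{sec:pf_planted}

We first show that a mixture whose components can be decoded inherits their defects, whichever purification is chosen.

\begin{lemma}\label{lem:decode}
Let $u_1,\dots,u_T$ be values of the pattern of a planting, and let $\bar\rho:=\frac1T\sum_t\tau_{u_t}$. Let $K\subseteq[n]$, $S:=K^c$, and $R\subseteq S$. Let $\{M_t\}_{t=0}^T$ be a POVM on $A^{S\setminus R}$ and $\eta:=1-\frac1T\sum_{t=1}^T\tr[\tau_{u_t}M_t]$. Then, for all purifications $\ket\theta$ of $\sigma$ and $\ket\Psi_{A^SE^SC}$ of $\bar\rho_S$,
\begin{align*}
\bra\Psi\theta_R\ket\Psi\leq\frac2T\sum_{t=1}^Tp^{\,h_{u_t}(K\cup R)-h_{u_t}(K)}+4\eta\,.
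\end{align*}
\end{lemma}
\begin{proof}
We may enlarge $C$. The state $\bar\rho_S$ has a purification that stores $t$ in the purifying system, and $\ket\Psi$ is obtained from it by an isometry on that system. Hence $\ket\Psi=T^{-1/2}\sum_t\ket{\Psi_t}$, where $\ket{\Psi_t}$ purifies $(\tau_{u_t})_S$ and the vectors $\ket{\Psi_t}$ are supported on mutually orthogonal subspaces of $E^SC$.

The isometry $V:=\sum_{t=0}^T\sqrt{M_t}\otimes\ket t$ acts on $A^{S\setminus R}$ and thus commutes with $\theta_R$. Let $\ket{\Psi'}:=T^{-1/2}\sum_{t=1}^T\ket{\Psi_t}\otimes\ket t$. By the orthogonality above and $\sqrt{M_t}\geq M_t$,
\begin{align*}
\bra{\Psi'}V\ket\Psi=\frac1T\sum_{t=1}^T\tr\big[\tau_{u_t}\sqrt{M_t}\big]\geq1-\eta\,.
\end{align*}
Therefore $\norm{V\Psi-\Psi'}^2\leq2\eta$, and
\begin{align}\label{eq:flag}
\norm{\theta_R\Psi}^2=\norm{\theta_RV\Psi}^2\leq2\norm{\theta_R\Psi'}^2+4\eta=\frac2T\sum_{t=1}^T\norm{\theta_R\Psi_t}^2+4\eta\,.
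\end{align}
Property (ii) says that $\theta_i\Pi\theta_i=p\,\theta_i$ for each block projector $\Pi$ and each site $i$ of its block. Hence $\norm{\theta_i\Pi}_\infty^2=p$. Exactly $h_u(K\cup R)-h_u(K)$ blocks avoid $K$ and meet $R$. Since the blocks are disjoint,
\begin{align*}
\norm{\theta_R\Pi_u^K}_\infty^2\leq p^{\,h_u(K\cup R)-h_u(K)}\,.
\end{align*}
By (iii) we have $\ket{\Psi_t}=\Pi_{u_t}^K\ket{\Psi_t}$, so the claim follows from~\eqref{eq:flag}.
\end{proof}

We use two standard tools. The first is the Hayashi--Nagaoka inequality~\cite[Lemma~2]{HN03}. For $0\leq X\leq\id$ and $Y\geq0$, with inverses taken on the support, it states that
\begin{align}\label{eq:HN}
\id-(X+Y)^{-1/2}X(X+Y)^{-1/2}\leq2(\id-X)+4Y\,.
\end{align}
The second is the Chernoff bound for sampling without replacement~\cite{Hoeffding63}. For $\xi\in(0,1]$, a hypergeometric random variable with mean at most $L$ exceeds $(1+\xi)L$ with probability at most $e^{-\xi^2L/3}$.

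Since $\Phi_r$ is nondecreasing in $r$, we fix $r$ to be the largest integer allowed in~\eqref{eq:far}. Set
\begin{align*}
\lambda:=\Big(1+\frac\delta2\Big)L\ln\frac1p\qquad\text{and}\qquad T:=\big\lceil e^{-\lambda}/\gamma\big\rceil\,,
\end{align*}
so that $(T-1)\gamma\leq e^{-\lambda}\leq T\gamma$. Draw independent patterns $u_1,\dots,u_T$ and let $\bar\rho:=\frac1T\sum_t\tau_{u_t}$. The proof has four steps.

\paragraph{(1) Closeness to the iid state.}
Let $Q(\rho):=\tr[\rho^2(\sigma^{\otimes n})^{-1}]$, which is a convex function of $\rho$. By (iii) and (iv), we have $Q(\tau_u)\leq(n+1)/\gamma$ and $Q(\mu)\leq n+1$. Independence gives
\begin{align}\label{eq:Q}
\E[Q(\bar\rho)]=\frac1T\,\E[Q(\tau_u)]+\frac{T-1}T\,Q(\mu)\leq2(n+1)e^\lambda\,.
\end{align}

\paragraph{(2) A fixed set of discarded systems.}
Fix $K$ with $|K|\leq k$ and let $S:=K^c$. Let $\xi\in(0,\frac12)$ be a constant with $(1+\xi)\kappa<1$, to be chosen below. Call a pattern $u$ \emph{good} if $h_u(K)\leq(1+\xi)L$. The number $h_u(K)$ is at most the number of sites of $K$ that lie in a block. By (i), the latter is hypergeometric with mean at most $L$. Hence
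\begin{align}\label{eq:good}
\Pr[u\text{ is not good}]\leq e^{-\xi^2L/3}\,.
\end{align}

As in the proof of the exponential de Finetti theorem~\cite{Renner07}, we count defects by testing a sample. Let $R\subseteq S$ contain each site independently with probability $s:=\xi^3k/n$. Then
\begin{align}\label{eq:sample}
\E_R[\theta_R]=(1-s)^N\,,\qquad\text{and hence}\qquad\{N\leq r\}\leq(1-s)^{-r}\,\E_R[\theta_R]\leq e^{sr/(1-\xi)}\,\E_R[\theta_R]\,.
\end{align}
Given $u$, the variable $Z:=h_u(K\cup R)-h_u(K)$ is binomial with $b-h_u(K)$ trials. Its success probability $1-(1-s)^\ell$ lies between $(1-\xi)\ell s$ and $\ell s$. Note that $\ell sb=\xi^3L$ and $L/b=\ell k/n$. For good $u$ and large $n$, we thus have
\begin{align}\label{eq:mgf}
\E_R\big[p^Z\big]\leq\exp\Big(-\xi^3L(1-p)(1-\xi)\big(1-(1+\xi)\tfrac{\ell k}n\big)\Big)\qquad\text{and}\qquad\E_R\big[(p')^{-Z}\big]\leq e^{\xi^3L/p'}\,.
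\end{align}

We next define the decoder. Let $P_t:=\Pi_{u_t}^{K\cup R}$ if $u_t$ is good, and $P_t:=0$ otherwise. These operators act on $A^{S\setminus R}$. With $P:=\sum_tP_t$, let $M_t:=P^{-1/2}P_tP^{-1/2}$ and $M_0:=\id-\sum_{t\geq 1}M_t$. If $u_t$ is good, then $\tr[\tau_{u_t}P_t]=1$ by (iii). For $t'\neq t$, the state $\tau_{u_t}$ is independent of $P_{t'}$ and has mean $\mu$. Averaging the decoding error $\eta$ over $R$ and the patterns therefore gives
\begin{align}
\E[\eta]&\overset{\eqref{eq:HN}}{\leq}2\Pr[u\text{ is not good}]+4(T-1)\,\E\big[\tr[\mu P_1]\big]\nonumber\\
&\overset{\text{(v)},\,\eqref{eq:good},\,\eqref{eq:mgf}}{\leq}2e^{-\xi^2L/3}+4\exp\Big(-\lambda+(1+\xi)L\ln\frac1{p'}+\frac{\xi^3L}{p'}\Big)\,.\label{eq:eta}
\end{align}

The bound of Lemma~\ref{lem:decode} does not depend on the purifications. Combining it with Lemma~\ref{lem:basic}(a) and~\eqref{eq:sample} gives
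\begin{align*}
\E[\Phi_r(\bar\rho_S)]\leq e^{sr/(1-\xi)}\big(2\,\E[p^Z]+4\,\E[\eta]\big)\,.
\end{align*}
By the choice of $r$, we have $sr\leq\xi^3L(1-\delta)(1-\kappa)(1-p)$, and in particular $sr/(1-\xi)\leq2\xi^3L$. Inserting~\eqref{eq:good},~\eqref{eq:mgf}, and~\eqref{eq:eta}, we find
\begin{align*}
\E[\Phi_r(\bar\rho_S)]\leq2e^{(\beta_1+o(1))L}+10e^{\beta_2L}+16e^{(\beta_3+o(1))L}
\end{align*}
uniformly in $K$, where
\begin{align*}
\beta_1&:=\xi^3(1-p)\Big(\frac{(1-\delta)(1-\kappa)}{1-\xi}-(1-\xi)\big(1-(1+\xi)\kappa\big)\Big)\,,\\
\beta_2&:=2\xi^3-\frac{\xi^2}3\,,\\
\beta_3&:=2\xi^3+\frac{\xi^3}p-\Big(\frac\delta2-\xi\Big)\ln\frac1p\,.
\end{align*}
As $\xi\to0$, the large bracket in $\beta_1$ tends to $-\delta(1-\kappa)<0$. We may therefore fix $\xi$ so that all three numbers are negative. Then there is a constant $a_0>0$ such that, for all large $n$ and every fixed $K$ with $|K|\leq k$,
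\begin{align}\label{eq:fixedK}
\E[\Phi_r(\bar\rho_{K^c})]\leq\zeta:=e^{-a_0L}\,.
\end{align}

\paragraph{(3) All sets of discarded systems.}
The bound~\eqref{eq:fixedK} need not be strong enough for a union bound over $K$. We therefore draw $J:=\lceil\zeta^{-1/4}\rceil$ independent realizations $\bar\rho^{(1)},\dots,\bar\rho^{(J)}$ of $\bar\rho$ and let $\hat\rho$ be their average.

Say that the $j$-th realization \emph{fails} for $K$ if $\Phi_r(\bar\rho^{(j)}_{K^c})>\sqrt\zeta$. By~\eqref{eq:fixedK}, this has probability at most $\sqrt\zeta$. By Hoeffding's inequality~\cite{Hoeffding63}, the fraction of realizations that fail for $K$ exceeds $\sqrt\zeta+\sqrt{n/J}$ with probability at most $e^{-2n}$. There are at most $2^n$ sets $K$, and $2^ne^{-2n}<\frac12$. By~\eqref{eq:Q}, convexity, and Markov's inequality, the bound
\begin{align}\label{eq:Qhat}
Q(\hat\rho)\leq4(n+1)e^\lambda
\end{align}
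holds with probability at least $\frac12$. Hence we can fix an outcome that satisfies~\eqref{eq:Qhat} and in which the failing fraction is at most $\sqrt\zeta+\sqrt{n/J}$ for every $K$.

We now apply Lemma~\ref{lem:basic}(b), treating the failing realizations as one term and the others individually. This gives
\begin{align*}
\sqrt{\Phi_r(\hat\rho_{K^c})}\leq\Big(\sqrt\zeta+\sqrt{n/J}\Big)^{1/2}+J\Big(\frac{\sqrt\zeta}{J}\Big)^{1/2}\,.
\end{align*}
Since $\zeta^{-1/4}\leq J\leq2\zeta^{-1/4}$, it follows that
\begin{align}\label{eq:allK}
\Phi_r(\hat\rho_{K^c})\leq8\sqrt n\,\zeta^{1/8}\qquad\text{for all }|K|\leq k\,.
\end{align}

\paragraph{(4) Truncation.}
The state $\hat\rho$ commutes with $\sigma^{\otimes n}$. In a common eigenbasis, $Q(\hat\rho)$ is the mean of the likelihood ratio $\hat\rho/\sigma^{\otimes n}$ under $\hat\rho$. The event that this ratio is at most $2Q(\hat\rho)$ therefore has probability at least $\frac12$. Let $\rho^*$ be $\hat\rho$ conditioned on this event. It is classical if $\hat\rho$ is, and
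\begin{align*}
\rho^*\leq2\hat\rho\qquad\text{and}\qquad\rho^*\leq4Q(\hat\rho)\,\sigma^{\otimes n}\overset{\eqref{eq:Qhat}}{\leq}16(n+1)e^\lambda\,\sigma^{\otimes n}\,.
\end{align*}
Recall that $L=\omega(\log n)$. For large $n$, the second inequality thus implies~\eqref{eq:domination}. The first, together with~\eqref{eq:allK} and Lemma~\ref{lem:basic}(b), implies~\eqref{eq:far} with $a=a_0/9$. \qed

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:linear}}\label{sec:pf_main}

The upper bound in~\eqref{eq:main_cl} follows from~\eqref{eq:upper_cl}. The second assertion of Theorem~\ref{thm:linear} follows from~\eqref{eq:upper}, whose middle term converges to $(1-m/d)/x$.

For the lower bounds, take $\rho^*$ and $\Delta^*$ from Proposition~\ref{prop:planted} and define
\begin{align*}
\rho:=(1-v)\,\sigma^{\otimes n}+v\,\rho^*\,,\qquad v:=\min\{1,\Delta/\Delta^*\}\,.
\end{align*}
By convexity and~\eqref{eq:domination}, $D(\rho\|\sigma^{\otimes n})\leq v\Delta^*\leq\Delta$. For $K$ and $r$ as in~\eqref{eq:far}, Lemma~\ref{lem:basic}(b) gives $\sqrt{\Phi_r(\rho_{K^c})}\leq\sqrt{1-v}+e^{-aL/2}$. Hence
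\begin{align}\label{eq:mix}
1-\Phi_r(\rho_{K^c})\geq v-3e^{-aL/2}=(1-o(1))\,v\,,
\end{align}
where the last step uses that $v=\Omega(1/L)$ for $\Delta\geq1$.

For Theorem~\ref{thm:main}, fix $\delta\in(0,1)$ and use planting (a) or (b) of Example~\ref{ex:plantings} with
\begin{align*}
b:=\Big\lceil\frac{r}{(1-\delta)(1-p)\ell}\Big\rceil=o(n)\,.
\end{align*}
Then $\kappa=0$, and $r$ lies in the range of~\eqref{eq:far}. The assumption $kr=\omega(n\log n)$ gives $r\to\infty$ and $L=\omega(\log n)$. Furthermore,
\begin{align*}
\Delta^*=(1+o(1))\,\frac{1+\delta}{1-\delta}\cdot\frac{kr}{c(1-p)\,n}\,.
\end{align*}
We insert this into~\eqref{eq:mix} and let $\delta\to0$ after $n\to\infty$. Planting (a) is classical and has $1-p=q$, which proves~\eqref{eq:main_cl}. Planting (b) has $1-p=1/d^2$, which proves~\eqref{eq:main_q}.

For Theorem~\ref{thm:linear}, let $x<1-m/d$ and take any $\delta>0$ with $x<(1-\delta)(1-m/d)$. Planting (c) is classical and has $L=k$ and $\Delta^*=(1+\delta)\Delta$. For large $n$, the number $r$ lies in the range of~\eqref{eq:far}. By~\eqref{eq:mix}, $\liminf_n\epscl\geq1/(1+\delta)$, and $\delta\to0$ gives the claim. \qed

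%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Sources with the entropy of iid states}\label{sec:converse}

We now return to the sources that satisfy~\eqref{eq:MSR}. Let $\norm\cdot_{W_1}$ be the quantum Wasserstein norm of order one~\cite{DMTL21}. We use the following facts about states $\rho,\rho'$ on $\cH^{\otimes n}$, where $d=\dim\cH\geq2$.
\begin{enumerate}[(W1)]
\item $\sum_i\norm{\rho_i-\rho'_i}_1\leq2\norm{\rho-\rho'}_{W_1}\leq n\norm{\rho-\rho'}_1$. If $\rho$ and $\rho'$ agree after one system is discarded, then $\norm{\rho-\rho'}_{W_1}\leq1$~\cite{DMTL21}.
\item $\norm{\rho-\sigma^{\otimes n}}_{W_1}^2\leq\frac n2D(\rho\|\sigma^{\otimes n})$~\cite[Theorem~2]{DMTL21}.
\item For $w=\frac1n\norm{\rho-\rho'}_{W_1}$ we have $\frac1n|H(\rho)-H(\rho')|\leq h(w)+w\ln(d^2-1)$, where $h$ is the binary entropy~\cite[Theorem~9.1]{DT23}.
\item If $\omega$ is almost-iid in $\sigma$ with $r$ defects in the sense of Definition~\ref{def:aiid}, then $\norm{\omega-\sigma^{\otimes n}}_{W_1}\leq2\sqrt{rn}$~\cite[Lemma~2.3]{MSR26b}.
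\end{enumerate}

\begin{theorem}\label{thm:converse}
Let $\sigma$ be a state on $\cH$ and let $\rho^{(n)}$ be states on $\cH^{\otimes n}$. The following are equivalent.
\begin{enumerate}[(i)]
\item $\frac1n\sum_i\rho^{(n)}_i\to\sigma$ and $\frac1nH(\rho^{(n)})\to H(\sigma)$.
\item There are sets $K_n\subseteq[n]$ of size $o(n)$ and integers $r_n=o(n)$ such that $\Phi_{r_n}\big(\rho^{(n)}_{K_n^c}\big)\to1$.
\item $\norm{\rho^{(n)}-\sigma^{\otimes n}}_{W_1}=o(n)$.
\end{enumerate}
\end{theorem}

The connection between the entropy rate and (iii) is due to Girardi, De Palma, and Lami~\cite[Section~3.4]{GDL26}, as is the fact that almost-iid sources satisfy (iii). The new part is that (i) implies (ii). For permutation-invariant sources that pass a tomographic test, a conclusion of this kind was obtained in~\cite[Theorem~3.3]{MR26}.

\begin{proof}
We drop the superscript of $\rho^{(n)}$.

(i)$\implies$(ii): Let $\bar\sigma:=\frac1n\sum_i\rho_i$. Then $\Delta:=D(\rho\|\bar\sigma^{\otimes n})=nH(\bar\sigma)-H(\rho)=o(n)$. Apply~\eqref{eq:persite}, whose proof works in any fixed product basis, with reference state $\bar\sigma$ and $k:=\lceil\sqrt{n\Delta}\rceil=o(n)$. Let $\bar\theta$ and $\theta$ be the projectors onto the canonical purifications of $\bar\sigma$ and $\sigma$. For every $i\in S$,
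\begin{align*}
\norm{(\id-\theta_i)\Psi}\leq\norm{(\id-\bar\theta_i)\Psi}+\norm{\theta-\bar\theta}_\infty\leq(\Delta/n)^{1/4}+\norm{\theta-\bar\theta}_\infty=:\alpha_n\,.
\end{align*}
The square root is continuous, so $\alpha_n\to0$. We have $\bra\Psi N\ket\Psi\leq n\alpha_n^2$. For $r_n:=\lceil n\alpha_n\rceil$, Markov's inequality and Lemma~\ref{lem:basic}(a) give $\Phi_{r_n}(\rho_S)\geq1-\alpha_n$.

(ii)$\implies$(iii): By the Fuchs--van de Graaf inequality, there are almost-iid states $\omega$ on $K_n^c$ with $r_n$ defects and $\norm{\rho_{K_n^c}-\omega}_1\to0$. The state $\omega\otimes\sigma^{\otimes K_n}$ is also almost-iid with $r_n$ defects. Replacing the systems of $\rho$ in $K_n$ by $\sigma$ one at a time, and using (W1) and (W4), we obtain
\begin{align*}
\norm{\rho-\sigma^{\otimes n}}_{W_1}\leq|K_n|+\frac n2\norm{\rho_{K_n^c}-\omega}_1+2\sqrt{r_nn}=o(n)\,.
\end{align*}

(iii)$\implies$(i): This follows from (W1) and (W3).
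\end{proof}

The strict inclusion of almost-iid sources in Wasserstein almost-iid sources~\cite{GDL26} thus becomes an equality once $o(n)$ discarded systems and a vanishing error are allowed. Our lower bound shows that the two sublinear rates in (ii) must depend on the source.

\begin{corollary}
Let $\sigma$ be mixed, and prescribe any sequences $k,r=o(n)$. There are classical states $\rho^{(n)}$ that satisfy the conditions of Theorem~\ref{thm:converse} and for which $\max_{|K|\leq k}\Phi_r(\rho^{(n)}_{K^c})\to0$.
\end{corollary}
\begin{proof}
Increasing $k$ and $r$ only strengthens the claim, so we may assume that $k,r\geq n^{2/3}$. Let $\Delta:=2kr/n=o(n)$. Since $2c(q)>1$, Theorem~\ref{thm:main} gives $\epscl(n,k,r,\Delta)\to1$. Any states that attain this limit satisfy condition (iii) by (W2).
\end{proof}

Two questions remain. For general quantum sources in the regime of Theorem~\ref{thm:main}, our bounds place the constant between $c(q)$ and $1$, and between $c(1/d^2)$ and $1$ if $\sigma=\id/d$.

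\begin{question}
Does~\eqref{eq:main_q} hold with equality?
\end{question}

Under the stronger assumption $\rho\leq e^\Delta\sigma^{\otimes n}$, Proposition~\ref{prop:planted} still rules out any approximation in that regime when $kr/(n\Delta)$ stays below $c(q)$ by a fixed margin. However, the mixtures in Section~\ref{sec:pf_main}, which give the slow decay above this threshold, need not satisfy the stronger assumption.

\begin{question}
If $\rho\leq e^\Delta\sigma^{\otimes n}$, is there a set $K$ with $|K|\leq k$ and $1-\Phi_r(\rho_{K^c})\leq\exp\big(O(\Delta+\log n)-\Omega(kr/n)\big)$?
\end{question}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendix
\section*{Appendix}
\section{Proof of Lemma~\ref{lem:classical}}\label{app:classical}

We may assume that $D(\tau\|\sigma)<\infty$ and restrict to the support of $\sigma$. Expectations and variances are taken under $\sigma$. For a function $g\geq0$, let $\Ent(g^2):=\E[g^2\ln g^2]-\E[g^2]\ln\E[g^2]$. For $g=\sqrt{\tau/\sigma}$ we have $\Ent(g^2)=D(\tau\|\sigma)$ and $\Var(g)=1-F(\tau,\sigma)$. It therefore suffices to show that
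\begin{align}\label{eq:entvar}
\Ent(g^2)\geq C\,\Var(g)\quad\text{for all }g\geq0\,,\qquad\text{where}\quad C:=\frac1{c(q)}\leq2\ln2<2\,.
\end{align}
With $C=1$, this inequality appears in~\cite{LO00}. We may assume that $g$ is not constant.

Suppose first that $g$ has a zero. By homogeneity we may take $\E[g^2]=1$. The Cauchy--Schwarz inequality gives $\E[g]^2\leq1-q$, so $V:=\Var(g)\geq q$. Jensen's inequality under the distribution $g^2\sigma$ gives
\begin{align*}
\Ent(g^2)\geq-2\ln\E[g]=\ln\frac1{1-V}=\frac V{c(V)}\geq CV\,,
\end{align*}
where the last step uses that $c$ is decreasing.

A general $g$ has the form $g_t:=g_0+t$, where $t\geq0$ and $g_0\geq0$ has a zero. The variance $V>0$ of $g_t$ does not depend on $t$. The function $f(t):=\Ent(g_t^2)$ is continuous on $[0,\infty)$ and smooth on $(0,\infty)$. We have $f(0)\geq CV$ by the first case, and a Taylor expansion shows that $f(t)\to2V$ as $t\to\infty$. If~\eqref{eq:entvar} failed for some $g_t$, then $f$ would attain its minimum at a point $t>0$ with
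\begin{align}\label{eq:minimum}
f(t)<2V\qquad\text{and}\qquad f''(t)\geq0\,.
\end{align}
Write $m:=\E[g_t^2]$ and $y:=g_t/\sqrt m$. Differentiation gives
\begin{align*}
f'(t)=2\,\E[g_t\ln y^2]\qquad\text{and}\qquad f''(t)=2\,\E[\ln y^2]+\frac{4V}m\,.
\end{align*}
The logarithmic mean is at most the arithmetic mean, so $(y^2-1)\ln y^2\geq4(y-1)^2$. Taking expectations yields
\begin{align*}
\frac{f(t)}m-\E[\ln y^2]\geq4\,\E[(y-1)^2]\geq\frac{4V}m\,.
\end{align*}
Hence $f''(t)\leq2\big(f(t)-2V\big)/m$, which contradicts~\eqref{eq:minimum}. \qed

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
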